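# Proximal causal inference with proxies of different confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal causal inference removes unmeasured confounding by means of two proxies of the same latent variable. Often, however, each recorded variable measures a latent variable of its own. This is the case in the graph with which Cui et al. (2024, Figure 2) motivate the proximal framework. We show that their identification theorems do not cover that graph, and that the proximal formula can have arbitrarily large bias in it. We then determine when the causal effect is identified. Our contributions are (i) nonparametric identification by new bridge equations, which need no outcome proxy of the whole confounder; (ii) sharp thresholds for categorical variables, including the result that with two $k$-state confounders and a rich outcome proxy, the effect is generically identified exactly when the treatment proxy has more than $k$ categories; (iii) a complete classification of the 256 graphs in which each of two dependent confounders is measured once, showing that covariate adjustment, classical proximal inference and the new argument exhaust the generically identified cases; and (iv) a doubly robust estimator.

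**Keywords:** Bridge function, Double robustness, Generic identification, Measurement error, Proximal causal inference, Unmeasured confounding

## 1 Introduction

Covariate adjustment is valid when the recorded covariates capture all confounding, yet most of them are imperfect readings of the quantities that matter. Proximal causal inference (Miao et al., 2018; Tchetgen Tchetgen et al., 2024) addresses this with a treatment proxy $Z$ and an outcome proxy $W$. Cui et al. (2024) added an identification formula based on a treatment bridge function and developed the semiparametric theory.

Cui et al. introduce the two kinds of proxy through the following graph for a treatment $A$ and an outcome $Y$:
$$
U_1\to Z\to A,\quad U_1\to Y,\qquad U_2\to W\to Y,\quad U_2\to A,\qquad U_1\leftarrow U_3\to U_2,\qquad A\to Y. \tag{1}
$$
For example, $U_1$ is disease severity, $Z$ is a laboratory result on which the physician acts, $U_2$ is health-seeking behavior, and $W$ is a recorded habit. If $U_1$ and $U_2$ are independent, adjustment for $(Z,W)$ suffices. Their dependence is the stated reason for turning to proximal methods. The theorems, however, are proved for a single confounder about which both proxies are informative. In (1) the proxies measure different confounders, and the theorems apply only in degenerate cases.

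Much of the related literature also needs several conditionally independent views of the same latent variable. This holds for later bridge function methods (Kallus et al., 2021; Shpitser et al., 2023) and for spectral methods (Hu and Schennach, 2008; Kuroki and Pearl, 2014; Deaner, 2022; Guo et al., 2026; Saha et al., 2026). Single-proxy methods instead restrict how the proxy is generated (Park et al., 2024; Vollmer et al., 2026). Allman et al. (2009, 2015) study generic identification of finite latent variable models, largely through three-way tensor decompositions.

Three earlier ideas are closest to ours. Tien (2022) uses proxies to repair a confounded instrument, under restrictions on the outcome equation or the first stage. Eckles et al. (2025) use measurement noise of known law as a source of randomization in regression discontinuity designs. Chernozhukov and Hansen (2005), Vuong and Xu (2017) and Han and Xu (2023) combine a valid instrument with a link between the two potential outcomes. Our setting has no valid instrument and no known error law, and we impose no separability, monotonicity or rank similarity.

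In this paper, we show that the effect in (1) can be identified, and that the arrow $Z\to A$ is what makes this possible. Because treatment responds to the recorded value, the error in that value moves treatment without moving the confounder. We give bridge equations that extract this variation for arbitrary latent spaces. They allow $W$ to be an ordinary covariate that affects both treatment and outcome.

For categorical variables we obtain exact answers. Suppose $U_1$ has $k$ states.

* If $U_2$ is unrestricted, the new treatment bridge is necessary and sufficient under observable rank conditions. It generically exists exactly when $Z$ has at least $2k$ categories.
* If $U_2$ also has $k$ states and $W$ is rich, the threshold is $k+1$, even for a binary outcome. The confounder $(U_1,U_2)$ has $k^2$ states, so this is well below the usual requirement that each proxy be as rich as the confounder.
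* Among the 144 confounded graphs with two $k$-state confounders, one proxy for each, and rich observed variables, classical proximal inference identifies the effect in 38. The new argument adds 43. In the other 63 the effect is generically not identified.

Section 2 reviews the classical results and gives the nonparametric identification theorems. Section 3 contains the thresholds and the classification. Section 4 treats inference, Section 5 relates the estimator to existing ones, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Nonparametric identification of the average treatment effect

### 2.1 Background

Let $A$ be binary and let $Y(0),Y(1)$ be square-integrable potential outcomes. Write $\psi_a=E[Y(a)]$ and $\psi=\psi_1-\psi_0$. Variables take values in standard Borel spaces, and graphs represent structural equations with independent errors. We suppress measured covariates $X$. In Sections 2 and 4 they may be added to every function and conditioning set without changing the proofs.

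We distinguish a variable $V$ that suffices to control confounding from the variable $U$ that $Z$ measures.

**Assumption 1** (Consistency). $Y=Y(A)$ almost surely.

**Assumption 2** (Latent exchangeability). $(W,Y(a))\perp (Z,A)\mid V$ for $a=0,1$.

**Assumption 3** (Measurement). $Z\perp (V,W)\mid U$.

The classical model is the case $U=V$. Graph (1) satisfies the assumptions with $U=U_1$ and either $V=(U_1,U_2)$ or $V=(U_1,W)$. With $V=(U_1,U_2,W)$, they continue to hold after adding the arrows $U_1\to A$, $W\to A$ and $U_2\to Y$.

### 2.2 Failure of classical proximal identification

For a fixed $a$, the classical bridge equations are
$$
E[Y-h(W)\mid Z,A=a]=0,\qquad E[I(A=a)q(Z)\mid W]=1, \tag{2}
$$
and the corresponding formulas for $\psi_a$ are $E[h(W)]$ and $E[I(A=a)q(Z)Y]$. The conditions of Theorem 2.1 of Cui et al. (2024) imply $E[Y(a)\mid V]=E[h(W)\mid V]$. Their Theorem 2.2 assumes that $W$ is complete for $V$ in each arm, meaning that $E[g(V)\mid W,A=a]=0$ implies $g(V)=0$.

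**Proposition 2.1.** *In graph (1), let $V=(U_1,U_2)$ and suppose $0<\Pr(A=1\mid V)<1$.*

1. *If $E[Y(a)\mid V]=E[h(W)\mid V]$ for some $h$, then $E[Y(a)\mid V]$ is a function of $U_2$ alone.*
2. *If $W$ is complete for $V$ in either arm, then $U_1$ is a function of $U_2$.*

Thus the first theorem in effect removes the arrow $U_1\to Y$, and the second merges the two confounders. A different choice of latent variable cannot repair this in general, because the formulas themselves can be wrong.

**Example 1.** Let $U_2$ be uniform on $\{-1,1\}$. Put $U_1=U_2\xi_0$, $Z=U_1\xi_1$ and $W=U_2\xi_2$, where the $\xi_j$ are independent signs with means $\eta,c,c\in(0,1)$. Let $A$ depend only on $U_2$, with $\Pr(A=1\mid U_2)=(1+\beta U_2)/2$ and $0<\beta<1$. Let $Y(0)=Y(1)$ equal $U_1$ plus independent mean-zero noise, so that $\psi=0$. Both equations in (2) have unique solutions, and both classical formulas return
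$$
-\frac{2\beta(1-\eta^2)}{\eta(1-\beta^2)}.
$$
The bias diverges as $\eta\to0$, although the confounding vanishes in that limit. By continuity, any given amount of bias can persist when weak effects of $Z$ on $A$ and of $W$ on $Y$ are added.

### 2.3 New identification results

The idea is easiest to see when the variables in (1) are categorical. Fix $(w,y)$, and regard each term of
$$
\Pr\{z,w,Y(1)=y\}=\Pr\{z,w,A=1,Y=y\}+\Pr\{z,w,A=0,Y(1)=y\} \tag{3}
$$
as a vector indexed by $z$. The first term on the right is observed.

The left side lies in the span of the vectors $\Pr(z\mid u_1)$. If $W$ is sufficiently associated with $U_1$, this is also the span of the observed vectors $\Pr(z,w')$. The last term lies in the span of the vectors $\Pr(z,w,u_1,A=0)$. If $Y$ is sufficiently informative about $U_1$, this is also the span of the observed vectors $\Pr(z,w,A=0,Y=y')$.

When the two spans intersect only at zero, (3) determines both counterfactual terms. Without the arrow $Z\to A$, the second span lies inside the first. That arrow is what separates them.

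For the general statement, fix $a$. Let $S$ be a finite-valued function of $W$ that is also a function of $V$. One may always take $S$ constant, and one may take $S=W$ when $W$ is categorical and included in $V$. Completeness conditions refer to functions that are square-integrable under the law in question.

**Assumption 4** (Completeness).

1. $E[g(U)\mid W]=0$ implies $g(U)=0$ almost surely.
2. Under the law given $A\ne a$, $E[g(V)\mid W,Y]=0$ implies $g(V)=0$ almost surely.

The first part holds through the dependence between the confounders. In the second, the outcome supplies the information that $W$ lacks.

**Theorem 2.2.** *Suppose that square-integrable functions $q(Z,s)$ solve the treatment bridge equations*
$$
E[q(Z,s)\mid W]=1\ \text{ for every } s,\qquad E[q(Z,S)\mid W,Y,A\ne a]=0. \tag{4}
$$
*Under Assumptions 1–4, the following hold.*

1. *(Latent balance)*
$$
E[I(A=a)q(Z,S)\mid V]=1. \tag{5}
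$$
2. *(Causal) $E[t\{Y(a)\}]=E[I(A=a)q(Z,S)t(Y)]$ whenever $t\{Y(a)\}$ is square-integrable. In particular, the law of $Y(a)$ is identified.*

**Remark 1.** The theorem extends to $S$ of arbitrary range if $q(Z,S)$ is square-integrable and the law of $(U,S)$ is dominated by the product of its marginals. With $V=(U_1,W)$ and $S=W$, it does not require $W$ to be complete for $U_2$.

The outcome bridge has two components. A function $h(W,Y)$ imputes the missing potential outcome, and functions $b(s,W)$ absorb the association between $Z$ and $U$. Put
$$
Y^h=I(A=a)Y+I(A\ne a)h(W,Y),\qquad \epsilon_s=I(S=s)Y^h-b(s,W).
$$
We require $h(W,Y(1-a))$ and each $b(s,W)$ to be square-integrable.

**Assumption 5** (Completeness). For every $s$, if $E[I(S=s,A\neq a)g(V)+g_0(U)\mid Z]=0$, then $I(S=s)g(V)=0$ almost surely.

**Theorem 2.3.** *Suppose that $(h,b)$ solves the outcome bridge equations*
$$
E[\epsilon_s\mid Z]=0\quad\text{for every } s. \tag{6}
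$$
*Under Assumptions 1–3 and 5, the following hold.*

1. *(Latent imputation) $E[h(W,Y(1-a))\mid V]=E[Y(a)\mid V]$.*
2. *(Causal) $\psi_a=E[Y^h]=\sum_sE[b(s,W)]$.*

Neither theorem requires a unique solution. The next example has continuous confounders and an effect that varies with an unmeasured confounder.

**Example 2.** Let $(U_1,U_2)$ be centered, nondegenerate and normal, with nonzero correlation. Let
$$
W=U_2+e_W,\qquad Z=\lambda U_1+e_Z\in\mathbb R^2,\qquad Y(a)=\tau_a+\kappa_aW+\theta_aU_1+e_a,
$$
$$
\Pr(A=1\mid Z,U_2)=\operatorname{expit}(\alpha_0+\alpha^TZ+\beta U_2).
$$
The errors are independent, centered and normal, and $e_Z$ has nonsingular covariance $\Sigma$. Suppose that $\lambda,\beta,\theta_0,\theta_1$ are nonzero and that $\alpha$ is not a multiple of $\Sigma^{-1}\lambda$. Then Assumption 5 holds with $V=(U_1,U_2)$ and constant $S$. Writing $E[W\mid U_1]=cU_1$, equation (6) is solved by
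$$
h=\tau_a+\kappa_aW+\frac{\theta_a}{\theta_{1-a}}(Y-\tau_{1-a}-\kappa_{1-a}W),\qquad b=\tau_a+(\kappa_a+\theta_a/c)W.
$$

**Remark 2.** The two theorems have different scope. By Cauchy–Schwarz, (5) forces $\Pr(A=a\mid V)E[q^2\mid V]\ge1$. This is impossible in Example 2 with constant $S$: the second factor depends only on $U_1$, while the first vanishes in one tail of $U_2$. For categorical confounders, in contrast, we show next that the treatment bridge generically exists once $Z$ is rich enough.

## 3 Necessary and sufficient conditions

In this section all variables take finitely many values. A parameter is a collection of strictly positive probability tables. A quantity is *identified* at a parameter if it has the same value at every parameter of the model with the same observed law. *Generically* means at Lebesgue almost every parameter. The competing parameter is not required to be generic. Throughout, $U_1$ has $k\ge2$ states and $Z$ has $d$ categories.

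### 3.1 An unrestricted second confounder

Summing out $U_2$ in graph (1) gives
$$
p(z,w,a,y)=\sum_{u=1}^k p(u,w)\,f(z\mid u)\,\pi(a\mid z,u,w)\,r(y\mid a,w,u). \tag{7}
$$
Conversely, every such factorization arises from (1), with $U_2=(U_1,W)$. So (7) is the model for an unrestricted $U_2$.

**Theorem 3.1.** *Consider model (7).*

1. *Suppose that the matrix $\{p(z,w)\}$ and, for each $(w,a')$, the matrix $\{p(z,w,a',y)\}_{z,y}$ have rank $k$. Then the law of $Y(a)$ is identified if and only if (4) has a solution with $S=W$.*
2. *Suppose that $W$ and $Y$ take at least $k$ values. Then $\psi$ is generically identified if $d\ge2k$, and generically not identified if $d<2k$.*

### 3.2 One extra category

Now let $U_2$ have $l\ge2$ states, so that
$$
p(z,w,a,y)=\sum_{u_1,u_2}P(u_1,u_2)\,f(z\mid u_1)\,\gamma(w\mid u_2)\,\pi(a\mid z,u_2)\,r(y\mid a,w,u_1). \tag{8}
$$
The strata of $W$ share parameters. This lowers the threshold and removes the need for a rich outcome.

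Call $P$ *regular* if, with $\rho=\operatorname{rank}P$, every $\rho$ of its rows are linearly independent. For any given number of states of $U_3$, almost every $P$ generated by (1) is regular. Thus the dependence between the confounders may have any rank.

**Theorem 3.2.** *Consider model (8), with $Y$ taking at least two values. Fix any positive regular $P$ as the true value. For almost every $(f,\gamma,\pi,r)$, the following hold.*

1. *If $d>k$, $d\ge l$, and $W$ has at least $k(k+1)l+2$ categories, then the laws of $Y(0)$ and $Y(1)$ are identified.*
2. *If $d\le k$ and $U_1,U_2$ are dependent, then $\psi$ is not identified, however many values $W$ and $Y$ take.*

Neither $P$ nor its rank is assumed known. For $l\le k+1$ and rich $W$, the threshold is therefore exactly $d=k+1$. With two ten-state confounders, eleven categories of $Z$ suffice and ten do not. The proof recovers a matrix of linear forms from its column spaces and does not use a bridge function.

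### 3.3 A complete graphical criterion

Finally, let $U_1$ and $U_2$ each have $k$ states and an unrestricted joint law. The only parent of $Z$ is $U_1$, and the only parent of $W$ is $U_2$. The parents of $A$ form any subset of $\{U_1,U_2,Z,W\}$, and so do the parents of $Y$ other than $A$. This gives 256 graphs. Let $L_A$ and $L_Y$ be the sets of latent parents of $A$ and $Y$.

**Theorem 3.3.** *Suppose that $Z$ and $W$ take at least $k(k+1)$ values and $Y$ takes at least $k^2$. In any of these graphs, $\psi$ is generically identified if one of the following holds.*

* *(a) (Exchangeability) $L_A$ or $L_Y$ is empty.*
* *(b) (Classical proximal identification) Possibly after exchanging $(Z,U_1)$ with $(W,U_2)$, $Z$ is not a parent of $Y$, $W$ is not a parent of $A$, and either $L_A=\{U_1\}$ or $L_Y=\{U_2\}$.*
* *(c) (A proxy drives treatment) One of the proxies is a parent of $A$ but not of $Y$.*

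*If none holds, then $\psi$ is generically not identified.*

Condition (a) fails in 144 graphs. Among these, (b) holds in 38, (c) in 63, and both in 20. Graph (1) satisfies only (c). Deleting its arrow $Z\to A$ destroys identification, whereas the classical theory treats this arrow as optional.

## 4 Doubly robust estimation and inference

We return to the setting of Section 2. For working bridge functions, define
$$
\varphi_a(h,b,q)=\sum_s\{b(s,W)+q(Z,s)\epsilon_s\}=q(Z,S)Y^h-\sum_s\{q(Z,s)-1\}b(s,W). \tag{9}
$$
Split an independent sample of size $n$ into a fixed number of equal folds. On each fold, evaluate (9) at bridge estimates fitted on the other folds, as in Chernozhukov et al. (2018). Let $\widehat\psi_a$ be the overall average. Norms below are $L_2$ norms with the fitted functions held fixed.

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold.*

1. *$E[\varphi_a(h^*,b^*,q^*)]=\psi_a$ if either $q^*$ solves (4) and Assumption 4 holds, or $(h^*,b^*)$ solves (6) and Assumption 5 holds.*
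2. *If $q$ solves (4), $(h,b)$ solves (6), and either completeness assumption holds, then*
$$
E[\varphi_a(h^*,b^*,q^*)]-\psi_a=\sum_sE[\{q^*(Z,s)-q(Z,s)\}(\epsilon_s^*-\epsilon_s)]. \tag{10}
$$
3. *Suppose in addition that $\varphi_a=\varphi_a(h,b,q)$ is square-integrable and that, on each fold, $\|\widehat\varphi_a-\varphi_a\|=o_p(1)$ and*
$$
\sum_s\|\widehat q(Z,s)-q(Z,s)\|\,\|E[\widehat\epsilon_s\mid Z]\|=o_p(n^{-1/2}).
$$
*Then $\widehat\psi_a$ is asymptotically linear with influence function $\varphi_a-\psi_a$. If this holds in both arms, $\sqrt n(\widehat\psi_1-\widehat\psi_0-\psi)$ converges in law to $N\{0,\operatorname{var}(\varphi_1-\varphi_0)\}$.*

Identity (10) is a mixed bias property of the kind studied by Ghassami et al. (2022). Equations (4) and (6) are linear in the bridge functions and involve no propensity score.

## 5 Connection with proximal and instrumental variable estimators

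Take $S$ constant. If $h(W,Y)=b(W)$, then (6) becomes the first equation in (2), and (9) becomes
$$
b(W)+I(A=a)q(Z)\{Y-b(W)\},
$$
the doubly robust function of Cui et al. (2024). Every solution of (4) also solves the second equation in (2). In graph (1), that classical equation typically has many solutions, and they give different answers. The equations (4) select solutions that also balance the part of the confounder that $W$ does not see.

If $U$ is constant, then $Z$ is a valid instrument and $b$ may be taken constant. Under rank invariance, $h$ may then be taken to be the counterfactual mapping of Vuong and Xu (2017). Function (9) thus contains the proximal and the instrumental variable corrections as special cases.

## 6 Discussion

Two proxies need not measure the same confounder, but when they do not, the classical proximal formula can fail and a different one is needed. The new formula applies when a recorded value influences treatment without influencing the outcome, as is plausible for laboratory results and test scores.

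Several limitations remain. The nonparametric theorems ask the outcome, together with $W$, to carry information about the confounder, which is a substantive assumption. Section 3 takes the stated numbers of latent states as known. The number of categories of $W$ in Theorem 3.2 is not claimed to be optimal. Theorem 3.3 concerns two confounders of equal cardinality and a rich outcome. Estimation may be unstable when $Z$ has little effect on treatment. We have not derived efficiency bounds or studied finite-sample performance.

# Appendix

We repeatedly use the following fact. A rational function of the probability tables that is nonzero at one point of their affine hull is nonzero generically. Hence a lower bound on a rank needs to be checked at only one such point. We write $\mathbf 1$ for a vector of ones and $\operatorname{col}$ for column space. Primes on tables denote a competing parameter with the same observed law.

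## A Proofs for Section 2

**Proposition 2.1.** In (1), $W\perp(U_1,A)\mid U_2$. Hence $E[h(W)\mid V]=E[h(W)\mid U_2]$, which proves part 1. For part 2, take a bounded injective measurable $t$ and put $g(V)=t(U_1)-E[t(U_1)\mid U_2,A=a]$. Then $E[g(V)\mid W,A=a]=0$. Completeness and positivity give $g(V)=0$ almost surely. ∎

**Example 1.** With $\sigma=2a-1$, we have $E[Y\mid A=a]=\sigma\eta\beta$, $E[W\mid A=a]=\sigma c\beta$, and
$$
\operatorname{cov}(Y,Z\mid A=a)=c(1-\eta^2\beta^2),\qquad \operatorname{cov}(W,Z\mid A=a)=c^2\eta(1-\beta^2).
$$
The last covariance is nonzero, so both $2\times2$ systems in (2) are invertible. The two formulas agree, since each equals $E[I(A=a)q(Z)h(W)]$. The slope of $h$ is the ratio of the two covariances. As $E[W]=0$,
$$
E[h(W)]=\sigma\eta\beta-\sigma\beta\frac{1-\eta^2\beta^2}{\eta(1-\beta^2)}=-\sigma\beta\frac{1-\eta^2}{\eta(1-\beta^2)}.\qquad ∎
$$

**Theorem 2.2.** Put $g_s(U)=E[q(Z,s)\mid U]$. Assumption 3 and (4) give $E[g_s(U)-1\mid W]=0$, so $g_s(U)=1$ by Assumption 4. Hence $g_S(U)=1$ almost surely. (For Remark 1, this step uses Fubini's theorem and domination.) Since $S$ is a function of $V$, Assumption 3 gives $E[q(Z,S)\mid U,V]=g_S(U)$. Therefore $E[q(Z,S)\mid V]=1$.

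By Assumptions 1 and 2, $Z\perp(W,Y)\mid V$ under the law given $A\ne a$. The second equation in (4) thus says that $E[q(Z,S)\mid V,A\ne a]$ has conditional mean zero given $(W,Y)$ in that arm. It vanishes by Assumption 4, so $E[I(A\ne a)q(Z,S)\mid V]=0$. Subtraction gives (5). Finally, by Assumptions 1 and 2,
$$
E[I(A=a)q(Z,S)t(Y)]=E\big[E\{I(A=a)q(Z,S)\mid V\}\,E\{t(Y(a))\mid V\}\big]=E[t\{Y(a)\}].\qquad ∎
$$

**Theorem 2.3.** Consistency gives $Y^h=Y(a)+I(A\ne a)\{h(W,Y(1-a))-Y(a)\}$. Define
$$
g(V)=E[h(W,Y(1-a))-Y(a)\mid V],\qquad g_0(U)=E\big[I(S=s)E\{Y(a)\mid V\}-b(s,W)\mid U\big].
$$
Applying Assumption 2 to each potential outcome and then Assumption 3 yields
$$
E[\epsilon_s\mid Z]=E[I(S=s,A\ne a)g(V)+g_0(U)\mid Z]. \tag{11}
$$
By (6) and Assumption 5, $g(V)=0$. Hence $E[Y^h]=\psi_a+E[I(A\ne a)g(V)]=\psi_a$. Summing $E[\epsilon_s]=0$ over $s$ gives the other formula. ∎

**Example 2.** The stated bridges make $g$ and $g_0$ in (11) vanish, so they solve (6).

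To verify Assumption 5, change coordinates linearly. Let $Z_1$ be the multiple of $\lambda^T\Sigma^{-1}Z$ that equals $U_1$ plus noise, and let $Z_2=\mu^TZ$ with $0\ne\mu\perp\lambda$. Then $Z_2$ is independent of $(Z_1,V)$, and $\alpha^TZ=\alpha_1Z_1+\alpha_2Z_2$ with $\alpha_2\ne0$.

Suppose $E[I(A\ne a)g(V)\mid Z]+E[g_0(U_1)\mid Z_1]=0$. For almost every $z_1$, the first term is continuous in $z_2$ and tends to zero in one tail, by dominated convergence. Both terms therefore vanish. Thus
$$
\int\operatorname{expit}\{(1-2a)(x+\beta u)\}\,E[g\mid z_1,U_2=u]\,p(u\mid z_1)\,du=0\quad\text{for all real }x.
$$
Differentiate in $x$. The Fourier transform of the logistic density has no zeros, so $E[g\mid Z_1,U_2]=0$. For fixed $U_2$, the laws of $U_1$ given $Z_1$ form a full normal location family, which is complete. Hence $g=0$. ∎

## B Proof of Theorem 3.1

By symmetry, take $a=1$. Fix $w$ and let $\lambda=\{p(u,w)\}_u$. For $j=0,1$, let $M_j$ be the $d\times k$ matrix $\{\Pr(z,u,w,A=j)\}$, and let $R_j=\{r(y\mid j,w,u)\}_{u,y}$. The observed law in this stratum is $(M_0R_0,M_1R_1)$. Consider the system
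$$
q^TM_0=0,\qquad q^TM_1=\lambda^T. \tag{12}
$$
Adding its two equations gives $\sum_zq(z)f(z\mid u)=1$ for all $u$. Thus solutions of (12) for every $w$ provide a solution of (4).

*Sufficiency in part 1.* The observed rank conditions force $\{p(u,w)\}$ and every $R_j$ to have rank $k$, at the true parameter and at every competitor. So Assumption 4 holds for all of them with $V=(U_1,W)$. Theorem 2.2 gives the same counterfactual law for each.

*Necessity in part 1.* If (4) has no solution, then (12) has none for some $w$. There are then vectors $s_0,s_1$ with
$$
M_0s_0+M_1s_1=0,\qquad \lambda^Ts_1\ne0.
$$
Choose $v\ne0$ with $v^T\mathbf 1=0$, and put
$$
M_j'=M_j(I+ts_jv^T),\qquad R_j'=(I+ts_jv^T)^{-1}R_j.
$$
For small $t$ these matrices are positive, the rows of $R_j'$ sum to one, and $M_0'+M_1'=M_0+M_1$. They therefore define new tables $\pi'$ and $r'$ in this stratum, with $p(u,w)$, $f$ and the observed law unchanged. The derivative at $t=0$ of the law of $Y(1)$ is $-(\lambda^Ts_1)v^TR_1$. It is nonzero because $R_1$ has rank $k$.

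*Part 2.* For fixed $\lambda$, the tables $f$ and $\pi(\cdot\mid\cdot,\cdot,w)$ parametrize all positive $d\times2k$ matrices $[M_0,M_1]$ with $\mathbf 1^T(M_0+M_1)=\lambda^T$. In the affine hull, we may fix the sum of the rows at $(\lambda^T/2,\lambda^T/2)$ and choose $d-1$ rows freely.

If $d\ge2k$, this shows that $[M_0,M_1]$ generically has rank $2k$. Then (12) and its analogue for $a=0$ are solvable. The rank conditions of part 1 also hold generically, so $\psi$ is identified.

If $d<2k$, it shows that the $d$ rows and $(0,\lambda^T)$ are generically linearly independent, so (12) has no solution. The perturbation above changes $\psi$ at the rate
$$
-(\lambda^Ts_1)v^T\mu_1+(\lambda^Ts_0)v^T\mu_0,
$$
where $\mu_j$ is the vector of outcome means under $R_j$. The vectors $s_j$ can be chosen without reference to $r$, so this rate is nonzero for almost every $r$. ∎

## C Proof of Theorem 3.2

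Let $F=\{f(z\mid u_1)\}$, $\gamma_w=\{\gamma(w\mid u_2)\}_{u_2}$ and $r_{awy}=\{r(y\mid a,w,u_1)\}_{u_1}$. For $x\in\mathbb R^l$, define the $d\times k$ matrix of linear forms
$$
M_a(x)_{z,u_1}=f(z\mid u_1)\sum_{u_2}P(u_1,u_2)\pi(a\mid z,u_2)x_{u_2}.
$$
Then
$$
p(\cdot,w,a,y)=M_a(\gamma_w)r_{awy},\qquad \Pr\{Y(a)=y\}=\sum_w\mathbf 1^T(M_0+M_1)(\gamma_w)\,r_{awy}. \tag{13}
$$

We use the following standard facts about semialgebraic sets (van den Dries, 1998, Chapters 2–4).

* Sets defined from them by first-order formulas are semialgebraic.
* A semialgebraic subset of $\mathbb R^N$ has empty interior exactly when its dimension is less than $N$, and it is then null.
* Projection does not increase dimension.
* A set whose fibers over a base of dimension at most $i$ have dimension at most $j$ has dimension at most $i+j$.

In particular, the set of parameters at which identification fails is measurable, so genericity may be checked one table at a time.

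### Part 1

*Step 1: the vectors $\gamma_w$ are determined up to a linear map.* We have $p(\cdot,w,1)=J\gamma_w$, where $J=\{\Pr(z,u_2)\pi(1\mid z,u_2)\}$. Since $d\ge l$, generically $J$ has rank $l$ and the $\gamma_w$ span $\mathbb R^l$. A competitor satisfies $J'\gamma_w'=J\gamma_w$. So $J'$ has rank $l$, and $\gamma'_w=T\gamma_w$ for an invertible $T$. Put $N_a(x)=M_a'(Tx)$. Then
$$
N_a(\gamma_w)r'_{awy}=M_a(\gamma_w)r_{awy}. \tag{14}
$$

*Step 2: the maximal minors are coprime.* Fix $a$, and let $\bar M$ consist of the first $k+1$ rows of $M_a$. We claim that, for generic $(f,\pi)$, $\bar M(x)$ has rank $k$ at every nonzero $x\in\mathbb C^2\times\{0\}^{l-2}$. By the main theorem of elimination theory, failure is a Zariski closed condition on $(f,\pi)$. One example therefore suffices.

Take $f(z\mid u)=1/2$ for $z\in\{u,u+1\}$ and zero otherwise. Choose positive $\pi$ so that, as linear forms in $(x_1,x_2)$, nonzero entries from different rows are never proportional. This excludes only finitely many relations among the ratios $\pi(a\mid z,1)/\pi(a\mid z,2)$. At any nonzero $x$, the bidiagonal entries that vanish then lie in a single row $z$. Deleting that row leaves the determinant
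$$
\prod_{u<z}\bar M_{u,u}(x)\prod_{u\ge z}\bar M_{u+1,u}(x)\ne0.
$$
This proves the claim. A nonconstant common factor of the maximal minors would be homogeneous and would vanish at a nonzero point of that complex plane. So generically there is no such factor.

*Step 3: finitely many strata determine the column spaces.* We use a dimension count of the type in Sontag (2002). For a $(k+1)\times k$ matrix $N$ of linear forms, let
$$
\mathcal E(N)=\{(x,v)\in\mathbb R^{l+k}:\bar M(x)v\in\operatorname{col}N(x)\}.
$$
Call $N$ *thin* if $\mathcal E(N)$ has empty interior. Put $m=k(k+1)l+1$. The set of tuples $(N,e_1,\dots,e_m)$ with $N$ thin and every $e_i\in\mathcal E(N)$ is semialgebraic. Its dimension is at most
$$
k(k+1)l+m(k+l-1)<m(k+l).
$$
Hence almost no tuple $(e_1,\dots,e_m)$ is contained in $\mathcal E(N)$ for any thin $N$.

Fix one outcome value $y_0$ and $m$ categories of $W$. Since $W$ has at least one further category, the pairs $(\gamma_w,r_{awy_0})$ range jointly over an open set. By (14) they all lie in $\mathcal E(\bar N)$, where $\bar N$ consists of the first $k+1$ rows of $N_a$. So, generically, no competitor has a thin $\bar N$. It follows that $\operatorname{col}\bar M(x)\subset\operatorname{col}\bar N(x)$ for $x$ in an open set. On a smaller open set $\bar M(x)$ has rank $k$, and the two spaces are equal.

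*Step 4: the matrices are determined up to a constant factor.* On that set, $\bar N(x)=\bar M(x)H(x)$ with $H(x)$ invertible. By Cramer's rule, $H$ is rational and homogeneous of degree zero, and its product with each maximal minor of $\bar M$ is polynomial. By Step 2, $H$ is polynomial. It is therefore a constant matrix, which we call $H_a$.

Generically, every $\bar M(\gamma_w)$ has rank $k$. So (14) gives
$$
r'_{awy}=H_a^{-1}r_{awy}.
$$
Summing over $y$ gives $H_a\mathbf 1=\mathbf 1$. Each coordinate of $\{N_a(x)H_a^{-1}-M_a(x)\}v$ is a bilinear form that vanishes at $m\ge kl$ generic pairs $(x,v)$. The tensor products of these pairs span $\mathbb R^l\otimes\mathbb R^k$, so the forms are zero. Thus
$$
N_a=M_aH_a.
$$
If $H_0=H_1$, the factors cancel in the second formula of (13), and part 1 follows. It remains to prove this equality.

*Step 5: $H_0=H_1$ when $\rho=k$.* Generically $\{p(z,w)\}$ has rank $k$, so $\operatorname{col}F'=\operatorname{col}F$. Generically, too, all maximal minors of the first $k+1$ rows of $F$ are nonzero. So there is a vector $\nu$, whose support is exactly those rows, with $\nu^TF=0$.

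The columns of $(M_0+M_1)(x)$ and of $(N_0+N_1)(x)$ lie in $\operatorname{col}F$. Hence
$$
\nu^TM_1(x)(H_1-H_0)=0\quad\text{for all }x.
$$
The matrix of the map $x\mapsto M_1(x)^T\nu$ is the entrywise product of $P$ and $F^T\operatorname{diag}(\nu)\Pi$, where $\Pi=\{\pi(1\mid z,u_2)\}$. Now $F^T\operatorname{diag}(\nu)$ has rank $k$ and $P$ has no zero entry. So this product ranges over all $k\times l$ matrices as $\Pi$ ranges over all real matrices. Since $l\ge\rho=k$, it generically has rank $k$. Therefore $H_0=H_1$.

*Step 6: $H_0=H_1$ when $\rho<k$.* As $x$ varies, the transposed row $z$ of $M_a(x)$ ranges over
$$
C_z=\operatorname{diag}\{f(z\mid\cdot)\}\operatorname{col}P.
$$
This space does not depend on $a$, because $\pi$ is positive. The same is true for the competitor, so $H_0^TC_z=H_1^TC_z$. Thus $B=(H_1^T)^{-1}H_0^T-I$ satisfies
$$
BC_z\subset C_z\ \text{ for every }z,\qquad \mathbf 1^TB=0. \tag{15}
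$$
Written with the orthogonal projections onto the $C_z$, this is a linear system in $B$ whose coefficients are rational in $F$. It suffices to find one $F$ for which it forces $B=0$.

For $z\le k$, let $I_z=\{z,\dots,z+\rho-1\}$ modulo $k$. Let $f(z\mid u)$ be proportional to $1$ if $z\le k$ and $u\in I_z$, and to $\varepsilon$ otherwise. The normalizing constant does not depend on $u$. Since $P$ is regular, $C_z$ converges as $\varepsilon\to0$ to the coordinate subspace indexed by $I_z$, for each $z\le k$.

Because $\rho<k$, each coordinate axis is an intersection of these subspaces. In the limit, (15) therefore makes $B$ diagonal, and $\mathbf 1^TB=0$ makes it zero. Injectivity of a linear system is an open condition, so the same holds for small $\varepsilon>0$. ∎

### Part 2

Let $\zeta$ map $\{1,\dots,k\}$ onto the categories of $Z$, and let $n_z=|\zeta^{-1}(z)|$. Keep $\gamma$ and $\pi$, and put
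$$
f^\varepsilon(z\mid u)=(1-\varepsilon)I\{z=\zeta(u)\}+\frac{\varepsilon}{d},\qquad P^\varepsilon(u,u_2)=\frac{\Pr\{Z=\zeta(u),u_2\}-\varepsilon\Pr(u_2)/d}{(1-\varepsilon)n_{\zeta(u)}}.
$$
For small $\varepsilon>0$ these tables are positive. They preserve the law of $(Z,U_2)$, and hence that of $(Z,W,A)$.

The resulting matrix $M=M_a^\varepsilon(\gamma_w)$ has rank $d$ at $\varepsilon=0$, and so for all small $\varepsilon$. Let $r^0_{awy}=\{p(y\mid a,w,Z=\zeta(u))\}_u$, and define
$$
r^\varepsilon_{awy}=r^0_{awy}+M^T(MM^T)^{-1}\{p(\cdot,w,a,y)-Mr^0_{awy}\}.
$$
These vectors sum over $y$ to $\mathbf 1$, because $M\mathbf 1=p(\cdot,w,a)$. They converge to $r^0_{awy}$, so they are positive for small $\varepsilon$, and they reproduce the observed law.

As $\varepsilon\to0$, the effect under this competitor converges to
$$
\psi_{\rm adj}=E\{E[Y\mid Z,W,A=1]-E[Y\mid Z,W,A=0]\}.
$$
Identification thus requires $\psi=\psi_{\rm adj}$. Their difference is a rational function of $(f,\gamma,\pi,r)$.

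To see that it is not identically zero, make the proxies independent of all other variables. Choose $\pi$ depending only on $U_2$ so that $A$ and $U_1$ are dependent, which is possible because $\rho\ge2$. Let $Y(0)$ have a constant conditional mean, and let the mean of $Y(1)$ be a function of $U_1$ that is correlated with $A$. Then $\psi\ne\psi_{\rm adj}$. ∎

## D Proof of Theorem 3.3

### Sufficiency

Under (a), $Y(a)\perp A\mid Z,W$ at every parameter.

Under (b), Assumption 2 holds with $V=U_1$ if $L_A=\{U_1\}$, and with $V=U_2$ if $L_Y=\{U_2\}$. The matrix
$$
p(z,w,a)=\sum_v\Pr(z,a,v)\Pr(w\mid v)
$$
generically has rank $k$, as is seen at $\pi=1/2$. Both factors then have rank $k$ for every competitor. So the first equation in (2) is solvable, and every solution satisfies $E[h(W)\mid V]=E[Y(a)\mid V]$. This is the argument of Miao et al. (2018).

Under (c), say that $Z$ is a parent of $A$ but not of $Y$. Fix $a$ and $w$, and write $F=\{f(z\mid u_1)\}$. Consider the $k$ columns of $F$ together with the vectors
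$$
\{f(z\mid u_1)\pi(1-a\mid z,u_1,u_2,w)\}_z,
$$
indexed by $(u_1,u_2)$ if $U_2\in L_A$, and by $u_1$ otherwise. These vectors are generically linearly independent. For an example, give the columns of $F$ disjoint supports of size $k+1$, and make the constant function and the functions $\pi(1-a\mid\cdot)$ linearly independent on each support.

Let $v$ denote the value of $L_Y$, and put $M=\{\Pr(z,w,v,A\ne a)\}_{z,v}$. By the independence just shown, there is a vector $q=q(\cdot,w)$ with
$$
(q-\mathbf 1)^TF=0,\qquad q^TM=0.
$$

We check that every competitor satisfies the same two equations. Generically $\{p(z,w')\}$ has rank $k$, so $\operatorname{col}F'=\operatorname{col}F$. Since $Y$ takes at least $k^2$ values, the observed matrix $\{p(z,w,1-a,y)\}_{z,y}$ generically has column space $\operatorname{col}M$. Thus $\operatorname{col}M\subset\operatorname{col}M'$. Generically $M$ has the largest rank attained in the model, so these spaces are equal.

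The vector $\{\Pr'(z,w,v)\}_z$ lies in $\operatorname{col}F'$. It follows that
$$
\sum_zq(z,w)\Pr{}'(z,w,v,A=a)=\Pr{}'(w,v).
$$
Since $Y(a)\perp(Z,A)\mid L_Y,W$, every competitor has $\psi_a'=E[I(A=a)q(Z,W)Y]$.

### Necessity

Suppose that (a)–(c) all fail. Then $L_A$ and $L_Y$ are nonempty, and any proxy that is a parent of $A$ is also a parent of $Y$. We use two perturbations.

*Perturbation I: changing the outcome table.* Suppose that the parents of $Y$ are $(A,C,D)$, and that $\Pr(D=\cdot\mid c,A=1)\ne\Pr(D=\cdot\mid c)$ for some $c$. Choose $\delta(D)$ with mean zero under the first law and nonzero mean under the second. At $(A,C)=(1,c)$, move mass $t\delta(D)$ from one outcome value to another. For small $t\ne0$, this preserves positivity and the law of $(C,A,Y)$, and it changes $\psi$.

*Perturbation II: relabelling a latent state.* Suppose that $\psi$ is given by adjustment for $(D,C)$, where $D$ is latent. Relabel state 2 of $D$ as state 1, independently of everything else, with probability $t$. Let $K_t$ be the column-stochastic matrix of this operation, and let $p_t$ be the resulting law of $(D,C,A,Y)$.

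Suppose also that another variable is independent of $(C,A,Y)$ given $D$ and has table $G$ given $D$. Replacing $G$ by $GK_t^{-1}$ preserves its joint law with $(C,A,Y)$. This is a positive probability table for small $t$.

Write $e_a(i,c)=\Pr(A=a\mid D=i,C=c)$ and $\mu_a(i,c)=E[Y\mid A=a,D=i,C=c]$. Direct differentiation shows that, at $t=0$, the adjustment formula under $p_t$ has derivative
$$
\sum_{a,c}(2a-1)\Pr(D=2,C=c)\,\{\mu_a(1,c)-\mu_a(2,c)\}\Big\{1-\frac{e_a(2,c)}{e_a(1,c)}\Big\}. \tag{16}
$$
Identification fails if (16) is nonzero and $p_t$ can be realized in the graph.

*The cases.* First suppose that both proxies are parents of $Y$. Use Perturbation I with $C=(Z,W)$ and $D=L_Y$. Its hypothesis holds generically, as is seen by taking uninformative proxies, an invertible $P$, and a nonconstant $\pi$ that depends on one latent parent only.

Otherwise we may assume by symmetry that $Z$ is a parent of neither $Y$ nor $A$. The observed law is then determined by $F$ and the law of $(U_1,W,A,Y)$. The following cases are exhaustive. In cases 2–6, $W$ is a parent of $Y$.

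1. *$W$ is not a parent of $Y$.* Then it is not a parent of $A$, and the failure of (b) in both orientations gives $L_A=L_Y=\{U_1,U_2\}$. Use II with $(D,C)=(U_1,U_2)$ and $G=F$, keeping $\gamma$. The law of $(U_1,U_2,A,Y)$ is unrestricted, so $p_t$ is realizable.

2. *$L_A=\{U_1\}$.* The failure of (b) makes $W$ a parent of $A$. Use II with $(D,C)=(U_1,W)$ and $G=F$. Take $P'=K_tP$, keep $\gamma$, and take $\pi'=p_t(a\mid u_1,w)$. If $U_1\in L_Y$, take $r'=p_t(y\mid a,u_1,w)$. If $L_Y=\{U_2\}$, solve
$$
\sum_{u_2}\Pr{}'(u_2\mid u_1,w)\,r'(y\mid a,w,u_2)=p_t(y\mid a,u_1,w).
$$
For invertible $P$ and small $t$, the solution is unique, sums over $y$ to one, and is close to $r$, hence positive.

3. *$U_2\in L_A$ and $L_Y=\{U_1\}$.* Use II with $(D,C)=(U_1,W)$ and $G=F$. Take $P'=K_tP$ and keep $\gamma$. Let $\pi'$ be the average of $\pi$ over the old label given the new label and $u_2$. This creates no new parent of $A$. Take $r'=p_t(y\mid a,u_1,w)$.

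4. *$U_2\in L_A$ and $L_Y=\{U_1,U_2\}$.* Use I with $C=(U_1,W)$ and $D=U_2$. Its hypothesis holds whenever $\pi$ varies with $u_2$.

5. *$L_A=L_Y=\{U_2\}$.* The failure of (b) makes $W$ a parent of $A$, so the law of $(U_2,W,A,Y)$ is unrestricted. Use II with $(D,C)=(U_2,W)$ and $G=\{\Pr(u_1\mid u_2)\}$.

6. *$L_A=\{U_1,U_2\}$ and $L_Y=\{U_2\}$.* Again $W$ is a parent of $A$. The law of $(U_1,W,A,Y)$ follows model (7), with $U_2$ as the latent variable and $U_1$ as a proxy with $k<2k$ categories. By Theorem 3.1, $\psi$ would generically not be identified even if $U_1$ were observed.

It remains to check that (16) is generically nonzero in cases 1, 2, 3 and 5. Make $W$ uninformative and $\mu_0$ constant. Let the treatment probability and the mean of $Y(1)$ each depend on a single permitted latent parent, taking different values at its states 1 and 2. In case 1, use $U_1$ for both. Take $P$ positive and close to $I/k$. Then the terms of (16) with $a=0$ vanish, and those with $a=1$ are nonzero and have a common sign. ∎

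## E Proof of Theorem 4.1

If $q^*$ solves (4), the second expression in (9) has mean $E[I(A=a)q^*(Z,S)Y]$. If $(h^*,b^*)$ solves (6), the first has mean $\sum_sE[b^*(s,W)]$. Theorems 2.2 and 2.3 then give part 1.

For part 2, evaluate (9) at $(h,b,q)$. This shows that the two identifying formulas agree, so either completeness assumption makes both equal to $\psi_a$. Therefore $E[\varphi_a(h^*,b^*,q)]=\psi_a$, and
$$
E[\varphi_a(h^*,b^*,q^*)]-\psi_a=\sum_sE[\{q^*(Z,s)-q(Z,s)\}\epsilon_s^*].
$$
Since $E[\epsilon_s\mid Z]=0$, this equals (10).

For part 3, fix a fold and condition on the others. By Chebyshev's inequality, the centered fold average of $\widehat\varphi_a-\varphi_a$ is $o_p(n^{-1/2})$. By (10), conditioning on $Z$, and Cauchy–Schwarz, its conditional mean is also $o_p(n^{-1/2})$. Summing over the folds and applying the central limit theorem completes the proof. ∎

## References

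Allman, E. S., Matias, C., and Rhodes, J. A. (2009), "Identifiability of parameters in latent structure models with many observed variables," *Annals of Statistics*, 37, 3099–3132.

Allman, E. S., Rhodes, J. A., Stanghellini, E., and Valtorta, M. (2015), "Parameter identifiability of discrete Bayesian networks with hidden variables," *Journal of Causal Inference*, 3, 189–205.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018), "Double/debiased machine learning for treatment and structural parameters," *Econometrics Journal*, 21, C1–C68.

Chernozhukov, V. and Hansen, C. (2005), "An IV model of quantile treatment effects," *Econometrica*, 73, 245–261.

Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen Tchetgen, E. (2024), "Semiparametric proximal causal inference," *Journal of the American Statistical Association*, 119, 1348–1359.

Deaner, B. (2022), "Controlling for latent confounding with triple proxies," arXiv:2204.13815.

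Eckles, D., Ignatiadis, N., Wager, S., and Wu, H. (2025), "Noise-induced randomization in regression discontinuity designs," *Biometrika*, 112.

Ghassami, A., Ying, A., Shpitser, I., and Tchetgen Tchetgen, E. (2022), "Minimax kernel machine learning for a class of doubly robust functionals with application to proximal causal inference," *AISTATS*, 7210–7239.

Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E. L. (2026), "Functional estimation under proxy-based full-law identification," arXiv:2609.15899.

Han, S. and Xu, H. (2023), "On quantile treatment effects, rank similarity, and variation of instrumental variables," arXiv preprint.

Hu, Y. and Schennach, S. M. (2008), "Instrumental variable treatment of nonclassical measurement error models," *Econometrica*, 76, 195–216.

Kallus, N., Mao, X., and Uehara, M. (2021), "Causal inference under unmeasured confounding with negative controls: A minimax learning approach," arXiv:2103.14029.

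Kuroki, M. and Pearl, J. (2014), "Measurement bias and effect restoration in causal inference," *Biometrika*, 101, 423–437.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018), "Identifying causal effects with proxy variables of an unmeasured confounder," *Biometrika*, 105, 987–993.

Park, C., Richardson, D. B., and Tchetgen Tchetgen, E. J. (2024), "Single proxy control," *Biometrics*, 80.

Saha, A., Bates, S., and Shah, D. (2026), "Causal inference with categorical unobserved confounder via mixture learning," arXiv:2605.19006.

Shpitser, I., Wood-Doughty, Z., and Tchetgen Tchetgen, E. J. (2023), "The proximal ID algorithm," *Journal of Machine Learning Research*, 24.

Sontag, E. D. (2002), "For differential equations with r parameters, 2r+1 experiments are enough for identification," *Journal of Nonlinear Science*, 12, 553–583.

Tchetgen Tchetgen, E. J., Ying, A., Cui, Y., Shi, X., and Miao, W. (2024), "An introduction to proximal causal inference," *Statistical Science*, 39, 375–390.

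Tien, C. (2022), "Instrumented common confounding," arXiv:2206.12919.

van den Dries, L. (1998), *Tame Topology and O-minimal Structures*, Cambridge University Press.

Vollmer, S., Pfister, N., and Weichwald, S. (2026), "Identifying causal effects using a single proxy variable," arXiv:2604.09135.

Vuong, Q. and Xu, H. (2017), "Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity," *Quantitative Economics*, 8, 589–610.
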